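\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\sf E}}
\newcommand{\Eh}{\hat{\sf E}}
\newcommand{\Prob}{{\sf P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\proj}{proj}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}[lemma]{Fact}

\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}

\begin{document}

\title{Cubic Regression and Affine-Invariant Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Brubaker and Vempala that a mixture of $k$ arbitrary Gaussians with small overlap can be clustered by an affine-invariant polynomial-time algorithm. The proof rests on a new algorithm, which fits linear functions by cubic polynomials while penalizing the gradient of the cubic. The cost of the fit is a quadratic form that can be computed without labels. It dominates the intra-component variance, by the Poincar\'e inequality, and it is small on the Fisher subspace, because $3t^2-2t^3$ is flat at $0$ and $1$. One projection onto its lowest eigenvectors therefore separates all the components. With minimum mixing weight $w$, the admissible overlap improves from $w^3/k^3$ to $w^2/k$, up to a logarithm that no longer involves the dimension.
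\end{abstract}

\section{Introduction}

Linear discriminant analysis separates labeled data by projecting it onto the directions in which the intra-component variance is the smallest fraction of the total variance. Brubaker and Vempala \cite{BV} proved that for a mixture of Gaussians the labels can be dispensed with, provided this fraction is small throughout a $(k-1)$-dimensional subspace. We prove their theorem by constructing, from unlabeled points, a substitute for the intra-component covariance matrix.

For an example, take a distribution in the plane supported on the two lines $x_1=\pm1$, with $x_2$ a standard Gaussian. Both coordinates have variance one. However, the cubic $(3x_1-x_1^3)/2$ agrees with $x_1$ on the data and has gradient zero there. No function can imitate $x_2$ in this way, since a function with small gradient on a line is nearly constant along it. So the separating direction is the one whose linear function can be imitated by a cubic that is flat on the data. Finding it is a least squares problem. We show that the same test works for any number of components, of any shape.

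\subsection{Previous Work}

The first provable algorithms for Gaussian mixtures used pairwise distances \cite{Das,AK} and then spectral projection \cite{VW,KSV,AM}. They need the means to be far apart compared with the largest standard deviations of the components. The algorithm \textsc{Unravel} of \cite{BV} replaced this requirement by an affine-invariant one. It makes the mixture isotropic, reweights it, cuts it along either the reweighted mean or the top reweighted principal component, and recurses. Its analysis expands the reweighted moments, treats the two choices of direction separately, proves an eigenvalue gap, applies Stewart's perturbation theorem, and follows the overlap through the recursion. We keep the notion of overlap and the isotropic transformation. Our proof uses none of the other steps.

Later algorithms allow weaker separation or outliers, but they treat two components \cite{JV} or are not polynomial in $k$ \cite{MV,BK,BS}. We know of no second proof of the theorem of \cite{BV} for general $k$.

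Our ingredients have been used elsewhere. That functions of small gradient energy reveal clusters is the principle of Laplacian spectral clustering, analyzed for mixtures in \cite{SWY,GHH}. Applying the Poincar\'e inequality component by component, as in Lemma~\ref{lem:lower}, is how Koehler, Lee and Vuong \cite{KLV} obtain a higher-order spectral gap. Pillaud-Vivien et al.\ \cite{PV} estimate gradient energies from samples to find directions of multimodality, and Cabannes and Bach \cite{CB} compute Laplacian eigenfunctions within finite-dimensional spaces, including spaces of polynomials. Interpolating polynomials that are flat at the means appear as test functions in, for example, \cite{NLRH}. Our last step is the farthest-point rule of Gonzalez \cite{Gon}. What we add is that under the overlap condition degree three suffices, for every $k$ and in every dimension, and that the penalized fit turns this into a matrix on which to run discriminant analysis.

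\subsection{Results}

A point $x\in\R^n$ of the mixture is generated by choosing a label $\ell\in\{1,\dots,k\}$, with $\Prob[\ell=i]=w_i$, and drawing $x$ from $N(\mu_\ell,\Sigma_\ell)$. As in \cite{BV}, the $\Sigma_i$ are arbitrary positive definite matrices, and we are given $k\ge2$ and a lower bound $w$ on the $w_i$. The \emph{error} of $k$ polyhedra, suitably numbered, is the probability that $x$ lies outside the $\ell$th one. Throughout, $\delta,\eta\in(0,1)$ and
\[
\Sigma=\sum_{i=1}^k w_i\Sigma_i,\qquad \Lambda=\log\Bigl(\frac1{\delta w}+\frac1\eta\Bigr).
\]
For two components the result can be phrased in terms of separation.

\begin{theorem}\label{thm:two}
Let $k=2$, and suppose that some $v\neq0$ satisfies
\[
|v^T(\mu_1-\mu_2)|\ge Cw^{-3/2}\Lambda^{1/2}\Bigl(\sqrt{v^T\Sigma_1v}+\sqrt{v^T\Sigma_2v}\Bigr),
\]
where $C$ is a large absolute constant. Then with probability $1-\delta$, algorithm \textsc{Plateau} finds two complementary halfspaces with error at most $\eta$. Its time and sample size are polynomial in $n$, $w^{-1}$ and $\log(1/\delta)$.
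\end{theorem}

In general the hypothesis concerns the overlap.

\begin{definition}[\cite{BV}]
The \emph{overlap} of the mixture is
\[
\phi=\min_{\dim S=k-1}\ \max_{0\ne v\in S}\ \frac{v^T\Sigma v}{\Var(v^Tx)}.
\]
The \emph{Fisher subspace} $F$ is a subspace attaining the minimum.
\end{definition}

The overlap is unchanged by invertible affine maps. For an isotropic mixture (mean $0$, covariance $I$) the denominator is $\|v\|^2$, which gives the form used in \cite{BV}.

\begin{theorem}\label{thm:main}
Suppose that a mixture of $k$ Gaussians has overlap
\[
\phi\le c\,w^2k^{-1}\Lambda^{-1},
\]
where $c>0$ is a small absolute constant. Then with probability $1-\delta$, the affine-invariant algorithm \textsc{Plateau} partitions $\R^n$ into $k$ polyhedra with error at most $\eta$. Its time and sample size are polynomial in $n$, $w^{-1}$ and $\log(1/\delta)$.
\end{theorem}

The main theorem of \cite{BV} (Theorem 3 there) gives this guarantee under the more restrictive hypothesis
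\begin{equation}\label{eq:BV}
\phi\le c\,w^3k^{-3}L^{-1},\qquad L=\log\Bigl(\frac{nk}{\delta w}+\frac1\eta\Bigr).
\end{equation}
The algorithm that achieves it there is \textsc{Unravel}, and the change of algorithm is what makes our proof short. It has a cost: our unoptimized sample bound grows like $n^6$, against $n^4$ in \cite{BV}. For readers interested in \textsc{Unravel} itself, Appendix~\ref{app} gives a compact analysis of that algorithm. The proof of Theorem~\ref{thm:main} does not use the appendix.

\section{Algorithm}

A \emph{cubic} is a polynomial on $\R^n$ of degree at most three. Cubics form a space of dimension $d=\binom{n+3}{3}$. We write $\Eh$ for the average over the sample drawn in Step 1.

\begin{algorithm}[H]
\caption{Plateau}
Input: $k$, $w$, $\delta$. Set $m_1=\lceil C(d/w)^2\log^7(d/\delta)\rceil$ and $m_2=\lceil w^{-1}\log(3k/\delta)\rceil$.
\begin{enumerate}
\item (Isotropy) Draw $m_1$ points and choose affine coordinates in which $\Eh x=0$ and $\Eh xx^T=I$.
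\item (Regression) Compute the symmetric matrix $K$ defined by
\[
v^TKv=\min_{g\text{ cubic}}\ \Eh\Bigl[(v^Tx-g(x))^2+\frac1w\|\nabla g(x)\|^2\Bigr].
\]
\item (Projection) Let $S$ be spanned by eigenvectors for the $k-1$ smallest eigenvalues of $K$. Draw $m_2$ new points and project them to $S$.
\item (Clustering) Select $k$ of the projected points as centers. Begin with the first point, and repeatedly add the point farthest from the set already selected. For each center, return the polyhedron of all $x$ such that this center is the nearest one to $\proj_S(x)$.
\end{enumerate}
\end{algorithm}

The objective in Step 2 is a positive semidefinite quadratic form in $v$ and the $d$ coefficients of $g$. Eliminating $g$ by least squares leaves a positive semidefinite form in $v$, so $K$ is well defined and computable in polynomial time. Step 1 fixes the coordinates up to an orthogonal map, and the other steps commute with such maps. Hence the algorithm is affine-invariant.

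\subsection{Parallel Pancakes}

Suppose that $k=2$ and the components are concentrated near two parallel hyperplanes $b(x)=0$ and $b(x)=1$, with $b$ affine. The cubic $3b^2-2b^3$ is close to $b$ and nearly flat on both components, so $K$ is small in the direction $\nabla b$. It makes no difference whether the weights are balanced.

For larger $k$, the means projected to $F$ are the vertices of a simplex. The $j$th barycentric coordinate of this simplex is close to $1$ on component $j$ and close to $0$ on all the others. Along this coordinate the mixture again looks like two pancakes, which is why the degree does not grow with $k$.

\subsection{Overview of Analysis}

Section~\ref{sec:prelim} shows that the sample preserves the mean square of every cubic within a factor of two. Section~\ref{sec:subspace} proves that $\Sigma\preceq 8K$ and that $K$ is $O(\phi/w)$ on $F$. It follows that the components are narrow in every direction of $S$. Section~\ref{sec:cluster} shows that any such subspace is good enough for clustering.

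\section{Preliminaries}\label{sec:prelim}

\subsection{Standard Inequalities}

Write $\|Y\|_q=(\E|Y|^q)^{1/q}$. We use three textbook facts.

\begin{fact}[Gaussian Poincar\'e inequality \cite{BLM}]\label{f:poincare}
If $y\sim N(\mu,\Gamma)$ and $g$ is a polynomial, then $\Var g(y)\le\|\Gamma\|\,\E\|\nabla g(y)\|^2$.
\end{fact}

\begin{fact}[Hypercontractivity \cite{Jan}]\label{f:hyper}
If $y$ is Gaussian, $g$ is a cubic and $q\ge2$, then $\|g(y)\|_q\le q^{3/2}\|g(y)\|_2$.
\end{fact}

\begin{fact}[Symmetrization and Khintchine's inequality \cite{BLM}]\label{f:mz}
If $\bar Y$ is the average of $m$ independent copies of $Y$ and $q\ge2$, then $\|\bar Y-\E Y\|_q\le2\sqrt{q/m}\,\|Y\|_q$.
\end{fact}

\subsection{Sample Convergence}

\begin{lemma}\label{lem:sample}
Let $0<\gamma\le1/2$. With probability $1-\delta/3$, a sample of size $m\ge C_0(d/(w\gamma))^2\log^7(d/\delta)$ satisfies $|\Eh g^2-\E g^2|\le\gamma\,\E g^2$ for all cubics $g$. Here $C_0$ is an absolute constant.
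\end{lemma}

\begin{proof}
Let $g_1,\dots,g_d$ be a basis of the cubics that is orthonormal with respect to the mixture. Each $g_a$ has mean square at most $1/w$ on each component. Applying Fact~\ref{f:hyper} to each component gives $\|g_a\|_{2q}\le(2q)^{3/2}w^{-1/2}$, and so $\|g_ag_b\|_q\le8q^3/w$. Take $q=\log(3d^2/\delta)$. By Fact~\ref{f:mz} and Markov's inequality, with probability $1-e^{-q}$,
\[
|\Eh g_ag_b-\E g_ag_b|\le\frac{16e\,q^{7/2}}{w\sqrt m}\le\frac\gamma d .
\]
With probability $1-\delta/3$ this holds for all $a,b$. The matrix $(\Eh g_ag_b)$ is then within $\gamma$ of $I$ in operator norm.
\end{proof}

Until the end of Section~\ref{sec:cluster}, fix a sample in Step 1 for which this conclusion holds with $\gamma=1/2$. We express everything, including $\mu_i$, $\Sigma_i$ and $F$, in the coordinates chosen in that step. An affine change of coordinates preserves the space of cubics, so
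\begin{equation}\label{eq:two}
\tfrac12\E g^2\le\Eh g^2\le2\,\E g^2\qquad\text{for all cubics }g.
\end{equation}
Since $\Eh(v^Tx-t)^2=\|v\|^2+t^2$ for every constant $t$, we get in particular
\begin{equation}\label{eq:iso}
\tfrac12\|v\|^2\le\Var(v^Tx)\le\E(v^Tx)^2\le2\|v\|^2 .
\end{equation}

\section{Finding a Subspace of Small Overlap}\label{sec:subspace}

The following two lemmas allow $K$ to take the place of the unknown matrix $\Sigma$.

\begin{lemma}[Lower Bound]\label{lem:lower}
For all $v\in\R^n$, we have $v^T\Sigma v\le8\,v^TKv$.
\end{lemma}

\begin{lemma}[Upper Bound]\label{lem:upper}
If $\phi\le w/2$, then $v^TKv\le C_1(\phi/w)\|v\|^2$ for all $v\in F$, where $C_1$ is an absolute constant.
\end{lemma}

In both proofs, $W(f)=\sum_iw_i\Var(f(x)\mid\ell=i)$ denotes the intra-component variance of a function $f$. If $f$ is affine with gradient $v$, then
\begin{equation}\label{eq:total}
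W(f)=v^T\Sigma v\qquad\text{and}\qquad \Var f(x)=W(f)+\Var f(\mu_\ell).
\end{equation}

\subsection{Lower Bound}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
By \eqref{eq:iso} and \eqref{eq:total}, $w_i\Sigma_i\preceq\Sigma\preceq2I$, so $\|\Sigma_i\|\le2/w$. Let $f(x)=v^Tx$ and let $g$ be any cubic. Using Fact~\ref{f:poincare} on each component, and then \eqref{eq:two} for $f-g$ and for the partial derivatives of $g$,
\[
W(f)\le2W(f-g)+2W(g)\le2\,\E(f-g)^2+\frac4w\E\|\nabla g\|^2\le8\,\Eh\Bigl[(f-g)^2+\frac1w\|\nabla g\|^2\Bigr].
\]
Now minimize over $g$.
\end{proof}

\subsection{Upper Bound}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
We first construct the barycentric coordinates. The affine functions $f$ with gradient in $F$ form a space of dimension $k$. They satisfy $W(f)\le\phi\Var f(x)$, so $\Var f(x)\le2\Var f(\mu_\ell)$ by \eqref{eq:total}. Thus only $f=0$ vanishes at all $k$ means, and the space has a basis $b_1,\dots,b_k$ with $b_j(\mu_j)=1$ and $b_j(\mu_i)=0$ for $i\ne j$. Let $a_j=\nabla b_j$. Since $\Var b_j(x)\le2w_j$, the definition of $\phi$ and \eqref{eq:iso} give
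\[
W(b_j)\le2\phi w_j,\qquad\|a_j\|^2\le4w_j .
\]

Next we bound $a_j^TKa_j$. Put $\xi=b_j(x)-b_j(\mu_\ell)$. On each component, $\xi$ is a centered Gaussian of variance at most $W(b_j)/w\le1$. Hence
\[
\E[\xi^2+\xi^6]\le16\,\E\xi^2\le32\phi w_j .
\]
Let $s(t)=3t^2-2t^3$. Both $t-s(t)=t(1-t)(1-2t)$ and $s'(t)=6t(1-t)$ vanish at $0$ and $1$. As $b_j(x)$ equals $\xi$ or $1+\xi$, the squares of both polynomials at $t=b_j(x)$ are $O(\xi^2+\xi^6)$. Taking $g=s(b_j)$ in Step 2 and using \eqref{eq:two} and $w_j\ge w$, we obtain
\[
a_j^TKa_j\le2\,\E\Bigl[(b_j-s(b_j))^2+\frac{4w_j}{w}s'(b_j)^2\Bigr]=O\Bigl(\frac\phi w\,w_j^2\Bigr).
\]

Finally, let $v\in F$. Then $v^Tx=\sum_j(v^T\mu_j)b_j(x)$, because the two sides agree at the means. So $v=\sum_j(v^T\mu_j)a_j$, and the triangle inequality gives
\[
\|K^{1/2}v\|\le\sum_j|v^T\mu_j|\,\|K^{1/2}a_j\|\le O\bigl(\sqrt{\phi/w}\bigr)\sum_jw_j|v^T\mu_j| .
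\]
The last sum is at most $\E|v^Tx|\le\sqrt2\,\|v\|$.
\end{proof}

\section{Clustering}\label{sec:cluster}

There is no need to compare $S$ with $F$. It is enough that the components are narrow in $S$, because the variance in $S$ must then come from the means.

\begin{lemma}\label{lem:balls}
Let $S$ be a subspace of dimension $k-1$ on which $v^T\Sigma v\le\tau\|v\|^2$, where $0<\tau\le1/4$. Then the points $\proj_S(\mu_i)$ are at distance at least $1$ from one another, and
\[
\Prob\bigl[\|\proj_S(x-\mu_\ell)\|>1/5\bigr]\le2k\exp\Bigl(-\frac{w}{50k\tau}\Bigr).
\]
\end{lemma}

\begin{proof}
Fix $i\ne j$. The differences between the means other than $\mu_i$ span at most $k-2$ dimensions, so some unit vector $v\in S$ is orthogonal to all of them. Then $v^T\mu_\ell=v^T\mu_j$ unless $\ell=i$. By \eqref{eq:iso} and \eqref{eq:total},
\[
\tfrac14\le\Var(v^Tx)-v^T\Sigma v=w_i(1-w_i)\bigl(v^T(\mu_i-\mu_j)\bigr)^2\le\tfrac14\|\proj_S(\mu_i-\mu_j)\|^2 .
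\]
For the second claim, fix an orthonormal basis of $S$. Given $\ell$, each coordinate of $\proj_S(x-\mu_\ell)$ is a centered Gaussian of variance at most $\tau/w$. It exceeds $1/(5\sqrt k)$ in absolute value with probability at most $2\exp(-w/(50k\tau))$. Sum over the coordinates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The sample of Step 1 satisfies \eqref{eq:two} with probability $1-\delta/3$. By Lemma~\ref{lem:upper} and the min-max principle, the $k-1$ smallest eigenvalues of $K$ are then at most $C_1\phi/w$. By Lemma~\ref{lem:lower}, the subspace $S$ of Step 3 satisfies the hypothesis of Lemma~\ref{lem:balls} with $\tau=8C_1c\,w/(k\Lambda)$.

Let $B_i\subset S$ be the ball of radius $1/5$ about $\proj_S(\mu_i)$. A new point projects outside its ball $B_\ell$ with probability at most
\[
2k\exp\Bigl(-\frac{\Lambda}{400C_1c}\Bigr)\le\min\Bigl\{\eta,\frac{\delta}{3m_2}\Bigr\}.
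\]
The inequality holds for small $c$, since $\Lambda\ge1$ and each of $k$, $m_2$, $1/\delta$, $1/\eta$ is $e^{O(\Lambda)}$. The probability that some component is absent from the $m_2$ points is at most $ke^{-wm_2}\le\delta/3$. So with overall probability $1-\delta$, all $m_2$ projected points lie in the balls and every ball contains one of them.

Points of the same ball are at most $2/5$ apart, and points of different balls are at least $3/5$ apart. Step 4 therefore selects exactly one center from each ball, and assigns every $x$ with $\proj_S(x)\in B_i$ to the center in $B_i$. The error is at most $\eta$. Since $k\le1/w$, the time and sample size are polynomial in $n$, $w^{-1}$ and $\log(1/\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By \eqref{eq:total}, $\Var(v^Tx)\ge w_1w_2(v^T(\mu_1-\mu_2))^2$, and $w_1w_2\ge w/2$. The hypothesis gives $\phi\le2w^2/(C^2\Lambda)$, so Theorem~\ref{thm:main} applies.
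\end{proof}

\section{Conclusion}

A penalized cubic fit supplies what discriminant analysis would otherwise take from the labels. The two bounds on $K$ use only a Poincar\'e inequality and a sixth moment estimate for each component, so the method should extend beyond Gaussians. We have not tried to find the best dependence on $w$, or the smallest sample for which \eqref{eq:two} holds.

\appendix

\section{The Original Algorithm}\label{app}

Here we verify the guarantee for \textsc{Unravel} itself. The strategy is that of \cite{BV}. We replace their moment expansions by exact identities, and the perturbation theorem by one use of the eigenvector equation.

Let $\alpha\ge n/w$ with $\alpha=O(n/w)$, and let $\rho(x)=e^{-\|x\|^2/(2\alpha)}$. Each step of \textsc{Unravel} uses fresh points lying in the current polyhedron. The algorithm makes them isotropic and forms sample estimates $\hat u,\hat M$ of $u=\E[\rho x]$ and $M=\E[\rho xx^T]$. If $\|\hat u\|>\sqrt w/(32\alpha)$ it sets $h=\hat u/\|\hat u\|$, and otherwise $h$ is a top unit eigenvector of $\hat M$. It projects points to $h$ and finds the longest gap between consecutive points, measured within $[-1/2,1/2]$. If this is shorter than $1/(4(k-1))$ it returns the polyhedron. Otherwise it cuts at the midpoint and recurses on both sides.

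\begin{theorem}\label{thm:unravel}
Under \eqref{eq:BV}, with probability $1-\delta$, \textsc{Unravel} finds $k$ polyhedra with error at most $\eta$, with time and sample size polynomial in $n$, $w^{-1}$ and $L$.
\end{theorem}

Unlike the bound in Theorem~\ref{thm:main}, this one involves $\log(1/\eta)$. That dependence is not displayed in the statement in \cite{BV}, but it enters their proof too, through the accuracy $\epsilon$ chosen in their Section 5.

For an isotropic mixture put $B=\sum_iw_i\mu_i\mu_i^T=I-\Sigma$. This matrix has rank at most $k-1$, and its $(k-1)$th largest eigenvalue is $1-\phi$. So for $\phi<1$ its range, the span of the means, is $F$. Also $\|\mu_i\|^2\le1/w$ and $\|\Sigma_i\|\le1/w$.

\begin{lemma}\label{lem:dir}
Suppose the mixture is isotropic and $\sqrt{k\phi}/w\le\epsilon\le1/100$. If $\alpha\|\hat u-u\|\le\epsilon\sqrt w$ and $\alpha\|\hat M-M\|\le\epsilon$, then $h^T\Sigma h=O(\epsilon^2)$.
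\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection to $F$, and let $q=h-Ph$. Since $h^T\Sigma h\le\phi+\|q\|^2$, it suffices to show $\|q\|=O(\epsilon)$. For $0\preceq T_i\preceq\Sigma_i$, a unit vector $a$, and $y_i\in F$ with $\|y_i\|\le1$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\sum_iw_i|a^TT_iy_i|\le(a^T\Sigma a)^{1/2}\Bigl(\sum_iw_iy_i^T\Sigma_iy_i\Bigr)^{1/2}\le\sqrt{k\phi}\le\epsilon w .
\end{equation}
Completing the square shows that $\rho$ times the $i$th density is $\rho_i$ times the density of $N(\nu_i,\Gamma_i)$, where $\rho_i=\E[\rho\mid\ell=i]$ and
\[
\Gamma_i=(I+\Sigma_i/\alpha)^{-1}\Sigma_i=\Sigma_i-\Sigma_i\Gamma_i/\alpha,\qquad
\nu_i=(I+\Sigma_i/\alpha)^{-1}\mu_i=\mu_i-\Gamma_i\mu_i/\alpha .
\]
From $\alpha\ge n/w$ we get $1/2\le\rho_i\le1$ and $\Sigma_i/2\preceq\Gamma_i\preceq\Sigma_i$. Also $\|\nu_i\|\le\|\mu_i\|$. Put $\bar\rho=\sum_iw_i\rho_i$, $r_i=\alpha(\rho_i-\bar\rho)$ and $v=\sum_iw_ir_i\mu_i\in F$. Then $\alpha u=v-\sum_iw_i\rho_i\Gamma_i\mu_i$, so $\|\alpha\hat u-v\|\le2\epsilon\sqrt w$ by \eqref{eq:cs}. If $\alpha\|\hat u\|>\sqrt w/32$, this gives $\|q\|\le64\epsilon$.

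Otherwise $\|v\|\le(1/32+2\epsilon)\sqrt w$. Since $\sum_iw_ir_i=0$ and the means span $k-1$ dimensions, we can write $r_i=a^T\mu_i$ with $a\in F$. Then $v=Ba$, and so $|r_i|\le\|v\|/((1-\phi)\sqrt w)\le1/16$. Substituting in $M=\sum_iw_i\rho_i(\Gamma_i+\nu_i\nu_i^T)$ yields $\alpha(\hat M-\bar\rho I)=D-G+\Delta$, where
\begin{gather*}
D=\sum_iw_ir_i(\Sigma_i+\mu_i\mu_i^T),\qquad G=\sum_iw_i\rho_i\Sigma_i\Gamma_i,\\
\Delta=\alpha(\hat M-M)-\sum_iw_i\rho_i(\Gamma_i\mu_i\nu_i^T+\mu_i\mu_i^T\Gamma_i).
\end{gather*}
Isotropy gives $\|D\|\le1/16$. Inequality \eqref{eq:cs}, with $T_i=\Gamma_i$, $\Sigma_i$ and $w\Sigma_i\Gamma_i$ in turn, gives $\|\Delta\|\le3\epsilon$, $\|(I-P)DP\|\le\epsilon$ and $\|GP\|\le\epsilon$. Since $\Sigma q=q$, convexity gives $q^TGq\ge\frac14\sum_iw_i\|\Sigma_iq\|^2\ge\frac14\|q\|^2$.

Let $\lambda$ be the top eigenvalue of $D-G+\Delta$. Testing on a unit vector of $F$ shows $\lambda\ge-1/16-4\epsilon$. On the other hand,
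\[
\lambda\|q\|^2=q^T(D-G+\Delta)h\le\bigl(\tfrac1{16}-\tfrac14\bigr)\|q\|^2+5\epsilon\|q\| .
\]
Hence $(1/8-4\epsilon)\|q\|\le5\epsilon$.
\end{proof}

\begin{lemma}\label{lem:mono}
A submixture with at least two components has overlap at most $\phi$.
\end{lemma}

\begin{proof}
We claim that $\phi=\max_{0\ne z\in\R^k}\min_{f\text{ affine}}\E(f(x)-z_\ell)^2/\E z_\ell^2$. In isotropic position the minimal numerator is $\Var z_\ell-\|\E z_\ell\mu_\ell\|^2$, so we may restrict to $\E z_\ell=0$. On this $(k-1)$-dimensional space, with squared norm $\E z_\ell^2$, the map $Tz=\E z_\ell\mu_\ell$ has $TT^*=B$. Its least squared singular value is therefore $1-\phi$, which proves the claim. Now, given $z$ for a submixture, extend it by zeros and use the best $f$ for the full mixture.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unravel}]
Put $\epsilon^2=cw/(k^2L)$, so that $\sqrt{k\phi}/w\le\epsilon$. Consider first an ideal run, in which a point is kept when the mean of its component lies in the current polyhedron. Each call then samples from a submixture, whose weights are at least $w$ and to which Lemma~\ref{lem:mono} applies. With batches of size polynomial in $n$, $w^{-1}$, $L$ and $\epsilon^{-1}$, the estimates and coverage properties below hold in all of the at most $2k-1$ calls with probability $1-\delta/2$.

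Apply Lemma~\ref{lem:sample} with $\gamma=\epsilon\sqrt w/(C\alpha^2)$. The computed coordinates are then $Ax+b$, where $x$ is exactly isotropic and $\|A-I\|,\|b\|=O(\gamma)$. The maps $\rho(x)x$ and $\rho(x)xx^T$ are $O(\sqrt\alpha)$-Lipschitz, so this changes their expectations by $O(\gamma\sqrt{\alpha n})=O(\gamma\alpha)$. They are also bounded by $O(\alpha)$, so Hoeffding's inequality, entry by entry, gives the accuracy that Lemma~\ref{lem:dir} requires. The projection $y=h^T(Ax+b)$ has mean $O(\gamma)$ and variance $1\pm O(\gamma)$.

If one component is present, $y$ is Gaussian. Each of $8k$ equal subintervals of $[-1/2,1/2]$ has probability $\Omega(1/k)$ and so receives a point, and the call stops.

If several are present, each is sampled, and $W(y)=O(\epsilon^2)$ by Lemma~\ref{lem:dir}. Let $t_i=\E[y\mid\ell=i]$ and $r=1/(16k)$. On each component, $|y-t_\ell|\le r$ except with probability
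\[
\beta=2e^{-\Omega(wr^2/\epsilon^2)}=2e^{-\Omega(L/c)} .
\]
Suppose that no point drawn from this step onward, from a component present in the call, is an exception. As $\Var t_\ell$ is close to $1$, some $t_i$ lies outside $[-1/2,1/2]$, say $t_i>1/2$, while another is at most $\E y=O(\gamma)$. Between these two, the intervals $[t_j-r,t_j+r]$ leave uncovered a part of $[-1/2,1/2]$ of length at least $1/2-2kr-O(\gamma)\ge1/4$, in at most $k-1$ pieces. So the call makes a cut. The cut has sample points on both sides and is more than $2r$ from all of them. It therefore has means on both sides and is more than $r$ from every $t_j$.

Thus the ideal run isolates the components with $k-1$ cuts and has error at most $k\beta$. When there are no exceptions, every point drawn lies in the same polyhedron as its mean, so the real run coincides with the ideal one. If $m$ points are drawn in all, an exception occurs with probability at most $mk\beta$. Since $m$ is polynomial in $e^L$ and $1/c$, a small enough $c$ gives $mk\beta\le\min\{\delta/2,\eta\}$.
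\end{proof}

\end{document}
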